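# Short Proofs for Generalized Connectivity and the Directed Steiner Network Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of *generalized connectivity* lists $k$ pairs of vertex sets in an undirected $n$-vertex graph with non-negative edge costs. The task is to find a cheapest subgraph with a path between the two sets of every pair. Chekuri, Even, Gupta and Segev (SODA '08) approximated this problem within $O(\log^2 n\log^2 k)$ by rounding a linear program. From their algorithm they derived an $O(k^{1/2+\epsilon})$ approximation for *directed Steiner network*, for every fixed $\epsilon>0$.

We give short combinatorial proofs of both theorems, with deterministic polynomial-time algorithms. The first proof rests on a depth-first search that keeps a branch only if it pays for itself, and on a halving argument. Its only external ingredient is the standard embedding of metrics into trees. The second proof consists of one averaging argument and one induction, and uses no external result.

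## 1 Introduction

The paper of Chekuri, Even, Gupta and Segev [5] has two principal theorems, one for undirected graphs and one for directed graphs. Its proofs of both depend on the randomized rounding of the group Steiner linear program. Here we prove each theorem at full strength by elementary counting. We do not improve the known approximation ratios, and we do not revisit the other results of [5], on integrality gaps, bunches and set connectors.

### 1.1 The underlying setting

Let $G=(V,E)$ be an undirected graph on $n$ vertices with non-negative edge costs $c$. A *demand* is a pair $(S_i,T_i)$ of disjoint vertex sets, which we call its *sides*. A subgraph *connects* the demand if one of its components meets both sides. Given a set $\mathcal D$ of $k$ demands, *generalized connectivity* asks for a cheapest subgraph connecting all of them. The problem is due to Alon et al. [1], and it contains the group Steiner tree problem.

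The $O(\log^2 n\log^2 k)$ approximation of [5] solves a linear program for the best ratio of cost to connected demands. It sorts the demands into buckets by fractional value, and rounds one bucket by the method of Garg, Konjevod and Ravi [12] on a tree embedding [9].

Better ratios have appeared recently. Chen and Zhu [8] and Hajiaghayi and Yun [13] improved the bound for group Steiner tree. Belgi and Nutov [2] obtained $O(\log^3 k)$ for generalized connectivity, and a refined form of their bound implies that of [5]. Their proof goes through a new algorithm for submodular orienteering, which builds on the history exchanges of [13].

**New results:** Section 2 proves the $O(\log^2 n\log^2 k)$ guarantee without linear programming, rounding or orienteering. On trees the proof is self-contained and gives $O(\log n\log^2 k)$. The passage to arbitrary graphs uses the same embedding as [5].

### 1.2 Directed Steiner network

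Now let $G$ be directed, with non-negative arc costs, and let the demands be vertex pairs $(s_1,t_1),\dots,(s_k,t_k)$. A solution must contain a directed path from $s_i$ to $t_i$ for every $i$.

Charikar et al. [3] achieved ratio $\tilde O(k^{2/3})$. The $O(k^{1/2+\epsilon})$ bound of [5] combines a height reduction theorem [17, 14] with a reduction to the undirected problem above. The simplest earlier proof we know is that of Feldman, Kortsarz and Nutov [10]. They prove a structure theorem for *junction star-trees*, in which the sources reach a common root by separate paths. They find such trees by calling the directed Steiner tree algorithm of [3], whose analysis again needs height reduction.

**New results:** Section 3 proves the $O(k^{1/2+\epsilon})$ guarantee, for every fixed $\epsilon>0$, from first principles. We keep the plan of [10], but obtain the root from a single averaging step. A short induction then replaces both the algorithm of [3] and the height reduction theorem.

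### 1.3 Techniques

As in [3, 5, 10], we repeatedly buy a subgraph whose cost per newly connected demand is small. What changes is how that subgraph is found.

**Prices instead of guesses.** Recursive greedy algorithms for covering groups guess how much coverage or budget each recursive call should receive [6, 7]. We fix a price per group and compare *profits*. Profits add over subtrees, so nothing has to be guessed inside the recursion and each vertex is visited once.

Overlaps between subtrees cost an additive one per level. This is the accounting of Chekuri and Pál [7], which goes back to Fisher, Nemhauser and Wolsey [11]. The last child visited takes no groups away from its siblings, so we visit the largest child last, borrowing the heavy-child idea of [16]. The loss is then logarithmic on a tree of any height.

**Halving instead of bucketing.** A cheap tree may meet many sides and still connect few demands. When this happens, we discard the demands it failed to connect and start again. The list halves each time, while few demands of an optimal tree are lost. Belgi and Nutov [2] give a different combinatorial reduction from pairs to single groups, in which the two sides are requested alternately.

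**Fixed branching.** In directed graphs we use a version of the recursive greedy method of Kortsarz and Peleg [15] and Charikar et al. [3] in which every call makes the same number of purchases. Cutting the optimal tree into balanced pieces is an old device in this area [15, 17]. Here we need only one cheap piece at a time, and a walk around the tree supplies it.

## 2 A Combinatorial Approximation for Generalized Connectivity

We first cover single groups on a tree, then pairs of groups on a tree, and finally pass to arbitrary graphs.

### 2.1 Preliminaries

Throughout the paper, instances are feasible, costs are rationals given in binary, and $\mathrm{OPT}$ is the optimal cost. Logarithms are to base two, and count as at least one inside $O(\cdot)$. The *density* of a subgraph is its cost divided by the number of remaining demands that it connects. This number must be positive. The following standard lemma applies to both of our problems.

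**Lemma 2.1.** *Let $\phi(1)\ge\dots\ge\phi(k)$. Suppose that a polynomial-time procedure receives a number $B>0$ and any $j\ge1$ remaining demands, and returns a subgraph of density at most $\phi(j)B$ whenever $B\ge\mathrm{OPT}$. Then the problem can be approximated in polynomial time within $2\sum_{j=1}^k\phi(j)$.*

*Proof.* Scale the costs to integers. If the zero-cost edges form a solution, output them. Otherwise try every power of two $B$ between $1$ and $2c(E)$. For each $B$, call the procedure and delete the connected demands, until none remain or a call fails. Output the cheapest complete solution.

Some trial has $\mathrm{OPT}\le B<2\,\mathrm{OPT}$. In that trial, a call that connects $p$ of the $j$ remaining demands costs at most
$$p\,\phi(j)B\le\big(\phi(j)+\phi(j-1)+\dots+\phi(j-p+1)\big)B .$$
Summing over the calls proves the lemma. ∎

### 2.2 Covering groups on a tree

**Definitions and notation.** Let the input graph be a tree on $n$ vertices, rooted at $r$. Move the cost of each edge to its lower endpoint, and put $c(r)=0$. A *$v$-branch* is either the empty set or a connected set of vertices whose highest vertex is $v$. Thus the non-empty $r$-branches are the subtrees containing $r$, with their usual costs.

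Let $n_v$ be the number of descendants of $v$, including $v$, and put
$$h_v=1+\lfloor\log n_v\rfloor,\qquad h=1+\lfloor\log n\rfloor .$$
A *group* is a set of vertices. For a family $X$ of groups, in which repeated groups count separately, $X(F)$ denotes the groups that meet $F$.

**The search.** Fix a price $\lambda>0$. The following procedure returns a $v$-branch.

> $\mathrm{Visit}(v,X)$
>
> 1. Set $F\leftarrow\{v\}$.
> 2. Go through the children $u$ of $v$, leaving one with the largest $n_u$ for last. For each, set $F\leftarrow F\cup\mathrm{Visit}(u,\,X\setminus X(F))$.
> 3. Return $F$ if $c(F)\le h_v\lambda|X(F)|$, and return $\emptyset$ otherwise.

There is one call per descendant of $v$. The next lemma says that the output, paid $h_v\lambda$ per group, is at least as profitable as any branch paid $\lambda$ per group.

**Lemma 2.2.** *The output $F$ of $\mathrm{Visit}(v,X)$ satisfies, for every $v$-branch $Q$,*
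$$\lambda|X(Q)|-c(Q)\ \le\ h_v\lambda|X(F)|-c(F).\tag{2.1}$$

*Proof.* We use induction on $n_v$. Step 3 replaces $F$ by $\emptyset$ exactly when the right side of (2.1) is negative. It therefore settles the case $Q=\emptyset$, and it never decreases the right side. So we may assume $Q\neq\emptyset$ and take $F$ as it stands after Step 2.

Let $u_1,\dots,u_d$ be the children of $v$ in the order visited, where $d=0$ is allowed. Let $X_j$ be the family passed to $u_j$, and let $F_j$ be the branch returned. Put $a_0=|X(\{v\})|$ and $a_j=|X_j(F_j)|$, so that $|X(F)|=a_0+\dots+a_d$. Write $Q=\{v\}\cup Q_1\cup\dots\cup Q_d$, where $Q_j$ is a $u_j$-branch.

A group of $X$ that meets $Q_j$ either belongs to $X_j$, or was met before $u_j$ was visited. Hence
$$|X(Q)|\ \le\ a_0+\sum_{1\le j<d}a_j+\sum_{j=1}^d|X_j(Q_j)| .$$
By induction, $\lambda|X_j(Q_j)|-c(Q_j)\le h_{u_j}\lambda a_j-c(F_j)$ for every $j$. Both $Q$ and $F$ pay $c(v)$, so
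$$\lambda|X(Q)|-c(Q)\ \le\ \lambda\Big(a_0+\sum_{1\le j<d}a_j+\sum_{j=1}^d h_{u_j}a_j\Big)-c(F).$$
Every coefficient in the parentheses is at most $h_v$. For $a_0$ and $a_d$ this is clear. For $1\le j<d$ we have $n_{u_j}\le n_v/2$, and so $1+h_{u_j}\le h_v$. This gives (2.1). ∎

**Corollary 2.1.** *Given $X$ and $\lambda>0$, one can find in polynomial time a subtree $F$ containing $r$ such that:*

1. *$c(F)\le h\lambda|X|$;*
2. *every subtree $Q$ containing $r$ meets at most $c(Q)/\lambda$ groups of $X$ that $F$ misses.*

*Proof.* Start from $F=\{r\}$. Keep adding $\mathrm{Visit}(r,X\setminus X(F))$ to $F$, and stop at the first call whose output meets no new group. By Step 3, each addition costs at most $h\lambda$ per new group, which proves (1). In the last call the right side of (2.1) is at most zero, which proves (2). ∎

### 2.3 From groups to demands

Put $\ell=1+\lfloor\log k\rfloor$. For a given root $r$ and price $\lambda$, run the following procedure.

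> $\mathrm{Halve}(r,\lambda)$
>
> Let $A$ be the set of remaining demands. While $A\ne\emptyset$, perform a round:
>
> 1. Apply Corollary 2.1 to the $2|A|$ sides of the demands in $A$, obtaining $F$.
> 2. If $F$ connects at least half of $A$, return $F$.
> 3. Otherwise discard from $A$ every demand that $F$ does not connect.
>
> If $A$ becomes empty, fail.

**Lemma 2.3.** *Any tree returned by $\mathrm{Halve}(r,\lambda)$ has density at most $4h\lambda$. The procedure does not fail if some subtree $Q$ containing $r$ has density less than $\lambda/\ell$.*

*Proof.* A returned tree costs at most $2h\lambda|A|$ and connects at least $|A|/2$ demands. This proves the first claim.

There are at most $\ell$ rounds, since initially $|A|<2^\ell$ and each unsuccessful round at least halves $|A|$. When a demand connected by $Q$ is discarded, one of its sides is met by $Q$ and missed by $F$. By Corollary 2.1(2), one round discards at most $c(Q)/\lambda$ such demands. If the procedure fails, it has discarded every demand. Then $Q$ connects at most $\ell\,c(Q)/\lambda$ demands, contrary to the assumption on its density. ∎

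**Theorem 2.1.** *Generalized connectivity on trees has a deterministic polynomial-time $O(\log n\log^2k)$ approximation.*

*Proof.* Suppose that $j$ demands remain and $B\ge\mathrm{OPT}$. The components of an optimal solution cost at most $B$ in total, and each demand is connected by at least one of them. Some component therefore has density at most $B/j$.

Run $\mathrm{Halve}(r,2\ell B/j)$ for every choice of root $r$. By Lemma 2.3, some run succeeds, and every successful run gives density at most $8h\ell B/j$. Apply Lemma 2.1 with $\phi(j)=8h\ell/j$. The ratio is at most $16h\ell(1+\ln k)$. ∎

### 2.4 Arbitrary graphs

We use the tree embedding of Fakcharoenphol, Rao and Talwar [9], in the deterministic form obtained by combining it with Charikar et al. [4].

**Theorem 2.2 ([9, 4]).** *Given an $n$-point metric $(V,d)$, one can compute in deterministic polynomial time a probability distribution on polynomially many edge-weighted trees $H$, each containing $V$ among its vertices, such that for all $u,v\in V$:*

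1. *$d_H(u,v)\ge d(u,v)$ in every tree;*
2. *$\mathbb E[d_H(u,v)]\le O(\log n)\,d(u,v)$.*

By deleting leaves outside $V$ and suppressing degree-two vertices outside $V$, we may assume that each tree has fewer than $2n$ vertices.

**Theorem 2.3.** *Generalized connectivity has a deterministic polynomial-time $O(\log^2n\log^2k)$ approximation.*

*Proof.* Buy and contract all zero-cost edges, and drop the demands whose sides now intersect. If the graph is disconnected, join its components by edges too expensive to appear in any solution within the claimed ratio. Shortest-path distances now form a metric, to which we apply Theorem 2.2.

Replacing each edge of an optimal solution by the path between its ends in $H$ gives a solution in $H$. By property (2), some tree $H$ in the list has optimum $O(\log n)\,\mathrm{OPT}$. On that tree, Theorem 2.1 finds a solution $F$ of cost $O(\log^2n\log^2k)\,\mathrm{OPT}$.

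Walk around each component of $F$, traversing every edge twice, and join consecutive vertices of $V$ on the walk by shortest paths of $G$. The result connects all demands, and by property (1) it costs at most twice as much as $F$. Do this for every tree in the list and output the cheapest result. ∎

## 3 A Direct $O(k^{1/2+\epsilon})$ Approximation for Directed Steiner Network

This section uses nothing from Section 2 except Lemma 2.1. We number the remaining pairs $1,\dots,k$, fix $B>0$ with $B\ge\mathrm{OPT}$, and look for a subgraph of low density. Let $d(u,v)$ be the directed distance from $u$ to $v$. A subgraph *holds* the index $i$ if it contains the sink $t_i$. Several indices may share a sink, and they are counted separately.

### 3.1 Locating a junction

Let $q$ be a positive integer, to be chosen later, and put
$$\Delta=qB/k,\qquad X_r=\{i: d(s_i,r)\le\Delta\}\quad\text{for } r\in V .$$
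The sources indexed by $X_r$ can be joined to $r$ for at most $\Delta$ each. The following lemma, our substitute for the star-tree theorem of [10], lets us attend to the sinks alone.

**Lemma 3.1.** *If $d(s_i,t_i)>\Delta$ for all $i$, then some vertex $r$ is the root of an out-tree of cost at most $B$ that holds at least $q$ indices of $X_r$.*

*Proof.* Fix an optimal solution $F^*$. For each $i$, choose a simple $s_i$-$t_i$ path in $F^*$, and let $P_i$ be its minimal prefix of cost greater than $\Delta$. By minimality, the tail of every arc of $P_i$ is at distance at most $\Delta$ from $s_i$. Since
$$\sum_i c(P_i)>k\Delta\ge q\,c(F^*),$$
some arc lies on more than $q$ of the prefixes. Let $r$ be its tail. The indices of these prefixes belong to $X_r$, and their sinks are reachable from $r$ in $F^*$. Take an out-tree spanning all vertices reachable from $r$ in $F^*$. ∎

### 3.2 Reaching many sinks

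Fix an integer $b\ge1$. The procedure below either fails or returns a pair $(F,Y)$. Here $Y\subseteq X$ has exactly $b^j$ elements, and $F$ contains a path from $v$ to $t_i$ for every $i\in Y$.

> $\mathrm{Grow}(j,v,X)$
>
> If $j=0$, choose $i\in X$ minimizing $d(v,t_i)$, and return a shortest $v$-$t_i$ path together with $\{i\}$. Fail if no such path exists.
>
> If $j\ge1$, start with $F$ and $Y$ empty, and return them after $b$ repetitions of the following steps:
>
> 1. For every $u$ reachable from $v$, compute $(F_u,Y_u)=\mathrm{Grow}(j-1,u,X\setminus Y)$.
> 2. Among the successful calls, choose $u$ minimizing $d(v,u)+c(F_u)$. Fail if there is none.
> 3. Add $F_u$ and a shortest $v$-$u$ path to $F$, and add $Y_u$ to $Y$.

The running time is $(bn)^j$ times a polynomial in the input size.

**Lemma 3.2.** *If an out-tree $Q$ rooted at $v$ holds at least $(3b)^j$ indices of $X$, then $\mathrm{Grow}(j,v,X)$ succeeds and $c(F)\le(jb+1)\,c(Q)$.*

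*Proof.* We use induction on $j$. The case $j=0$ is immediate. Let $j\ge1$ and $m=(3b)^{j-1}$, and consider any one of the $b$ repetitions. Since $|Y|<b^j\le bm$, the tree $Q$ holds at least $2bm$ indices of $X\setminus Y$.

Walk around $Q$, ignoring directions and traversing every arc twice. List $2bm$ of these indices in the order in which their sinks are first reached, and cut the list into $2b$ consecutive blocks of size $m$. Each block spans a stretch of the walk, from the first visit to its first sink to the first visit to its last sink. These stretches share no step of the walk, whose length is $2c(Q)$. One of them therefore has length at most $c(Q)/b$.

That stretch traces a connected subgraph of $Q$, which is an out-tree $Q'$ rooted at some vertex $u$. It holds at least $m$ indices of $X\setminus Y$, and $c(Q')\le c(Q)/b$. By induction the call at $u$ succeeds, and
$$d(v,u)+c(F_u)\ \le\ c(Q)+\big((j-1)b+1\big)\frac{c(Q)}b\ =\ \Big(j+\frac1b\Big)c(Q).$$
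The vertex chosen in Step 2 does at least as well. Summing over the $b$ repetitions completes the proof. ∎

### 3.3 Combining the two lemmas

**Theorem 3.1.** *For every fixed $\epsilon>0$, directed Steiner network has a deterministic polynomial-time $O(k^{1/2+\epsilon})$ approximation.*

*Proof.* Fix an integer $\ell\ge1$ such that $\gamma=\ell/(2\ell-1)$ is at most $1/2+\epsilon$. With $k$ pairs remaining, set
$$b=\lceil k^{1/(2\ell-1)}\rceil,\qquad q=(3b)^\ell,\qquad \Delta=qB/k .$$
If some pair has $d(s_i,t_i)\le\Delta$, a shortest path for it has density at most $\Delta$, and we return that path.

Otherwise run $\mathrm{Grow}(\ell,r,X_r)$ for every vertex $r$, and keep the cheapest output $(F,Y)$, with its root $r$. By Lemmas 3.1 and 3.2, such an output exists and $c(F)\le(\ell b+1)B$. Add a shortest $s_i$-$r$ path for each $i\in Y$. This connects the $b^\ell$ pairs indexed by $Y$, with density at most
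$$\Delta+\frac{(\ell b+1)B}{b^\ell}\ \le\ \Delta+\frac{(\ell+1)\,b^\ell B}{b^{2\ell-1}}\ \le\ 2\Delta ,$$
because $b^{2\ell-1}\ge k$ and $\ell+1\le3^\ell$.

Since $b\le2k^{1/(2\ell-1)}$, the density in either case is at most $2\cdot6^\ell k^{\gamma-1}B$. The procedure takes polynomial time for fixed $\ell$. Apply Lemma 2.1 with $\phi(j)=2\cdot6^\ell j^{\gamma-1}$, which is non-increasing because $1/2<\gamma\le1$. With $k$ again denoting the original number of pairs, the ratio is at most
$$4\cdot6^\ell\sum_{j=1}^kj^{\gamma-1}\ \le\ 4\cdot 6^\ell\,\frac{k^\gamma}{\gamma}\ \le\ 8\cdot6^\ell\,k^{1/2+\epsilon}.\qquad ∎$$

## 4 Conclusions

Each logarithm in Theorem 2.3 has one source. The embedding and the light children of the search each contribute $\log n$. Halving and greedy covering each contribute $\log k$.

Corollary 2.1 also gives a very short algorithm for group Steiner tree on trees. With $j$ groups left and $\mathrm{OPT}\le B$, the price $\lambda=2B/j$ covers at least half of them at cost at most $2hB$. Repeating this recovers the $O(\log n\log k)$ ratio of [12] on trees without a linear program.

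It would be interesting to know whether a search of this kind can be run directly on a general graph, and so give an equally short proof of the stronger bounds in [2, 13].
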